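# Sharp Noise Thresholds for Faster Learning Rates in Block-Rank Preference Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Block-Rank* random utility model of Ghoshal and Saha (2022), $n$ items fall into $r$ blocks that share their noise. An $\epsilon$-best item can then be learned from winner feedback at rate $r/\epsilon^2$ instead of $n/\epsilon^2$. We determine how far this structure can be perturbed, given that $m\ge3$ blocks contain an item within unit distance of the best score.

Suppose that correlations inside a block are at least $1-\eta$ and that the learner plays at most $k\ge3$ items at a time. The rate jumps from $r/\epsilon^2$ to $n/\epsilon^2$ at $\eta=\theta_k\epsilon^2$, and we compute $\theta_k$ exactly. For example, $\theta_3=9-6\sqrt2$. These constants increase strictly, so for every $k$, one more item per query can save a factor of order $n$.

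Across blocks, the best item remains learnable up to mutual information of order $\min\{m\epsilon^2,\epsilon\log(1/\epsilon)\}$. Beyond this level, even the exact distribution of the full ranking fails to identify it.

## 1 Introduction

We prove lower bounds, with matching algorithms, on the amount of noise that correlated preference bandits can tolerate. A learner repeatedly plays a subset of at most $k$ items and sees which one has the largest random utility. It must return an $\epsilon$-best item with probability $1-\delta$.

For independent utilities and fixed $k$, the cost is of order $n\epsilon^{-2}\log(1/\delta)$ (Saha and Gopalan, 2020). Ghoshal and Saha (2022) showed that if the items form $r$ independent blocks, with identical noise inside each block, then $n$ can be replaced by $r$. Their algorithm pays a pre-processing cost of $O(n^3\log(n/\delta))$, and it needs triples, since pairs give no gain.

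They also extend their guarantee to approximate blocks, with intra-block correlation at least $1-\eta$ and cross-block mutual information at most $\tilde\eta$. The extension requires
$$\eta\le\min\{\epsilon,\mathrm{gap}\}^4/16,\qquad \tilde\eta=O(\epsilon^2/k^4),$$
where gap is the difference between the two highest scores. They give no converse for either condition. How far can the conditions be relaxed, and what happens when they fail?

Our contributions are as follows. Here $m\ge 3$ counts the blocks that contain an item within unit distance of the best score.

(1) If $\tilde\eta$ exceeds a constant times $\min\{m\epsilon^2,\epsilon\log(1/\epsilon)\}$, the problem cannot be solved at all (Thm. 2, Sec. 4).

(2) Below a smaller constant times the same quantity, the rate $r/\epsilon^2$ is attainable whenever $\eta\le\theta\epsilon^2$ with $\theta<\theta_k$ (Thm. 3, Sec. 5.1). This needs no gap condition. It does need $m\geq 3$, which the earlier result does not assume.

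(3) The constant $\theta_k$ is exact. For $\theta>\theta_k$, every algorithm needs $\Omega(n\epsilon^{-2}\log(1/\delta))$ plays, even with three fully independent blocks (Thm. 7, Sec. 5.2).

(4) We have $\theta_3<\theta_4<\cdots$. Hence the known separation between pairs and triples recurs between every two consecutive subset sizes (Cor. 9, Sec. 6).

**Related Works.** The closest work is Section 6 of Ghoshal and Saha (2022). Saad et al. (2023) exploit unknown covariances in best-arm identification, but observe numerical rewards. Cherapanamjeri et al. (2025) show that triples identify a jointly Gaussian utility model, whereas here only the marginals are specified. Guan (2026) hides a numerical advantage behind nearly fair comparisons among independent rewards with differing laws. Our lower bound hides it in the dependence between identically distributed noises.

Several of our tools come from elsewhere. Our shortlists build on maximal and stable lotteries (Fishburn, 1984; Cheng et al., 2020). Applying a function to a candidate's rank appears in Charikar et al. (2025a), and sparsifying a lottery by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality is due to Charikar et al. (2025b). The extremal role of quadrature rules in moment problems is classical (Karlin and Studden, 1966). Lemma 6 combines a random cut, as in the product test of Harrow and Montanaro (2013), with tail squaring in the style of Hoffmann-Jørgensen (1974).

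## 2 Preliminaries

**Notations.** Logarithms are natural. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm{kl}$ for binary relative entropy. The letters $c,C$ denote positive constants that may change between lines. They are absolute unless a dependence is stated.

### 2.1 The Noisy Block-Rank Choice Model

Item $i\in[n]$ has score $\mu_i$ and utility $X_i=\mu_i+\zeta_i$. Each $\zeta_i$ is marginally $\mathcal N(0,1)$, but the joint law need not be Gaussian. Sorting the utilities, with ties broken uniformly, gives a random strict order $\succ$. We write $\Pr(i|S)$ for the probability that $i$ comes first in $S$.

An instance is **$(r,\tilde\eta,\eta)$-Block-Rank** if $[n]$ can be partitioned into at most $r$ blocks with the following properties.

- (i) If $S_1\uplus S_2$ has at most one item in each block, then $I(\zeta_{S_1};\zeta_{S_2})\le\tilde\eta$.
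- (ii) If $i,j$ share a block, then $\mathrm{Corr}(\zeta_i,\zeta_j)\ge1-\eta$. Equivalently, $\mathbf E(\zeta_i-\zeta_j)^2\le2\eta$.

Let $\mu^*=\max_i\mu_i$. An item is *competitive* if $\mu_i\ge\mu^*-1$, and a block is competitive if it contains such an item.

### 2.2 The Threshold Constants

For odd $k\ge3$, let $\nu_k$ be the Gauss–Radau rule on $[0,1]$ with $(k+1)/2$ nodes, one of them at $1$. For even $k$, let $\nu_k$ be the Gauss–Lobatto rule with $k/2+1$ nodes, including $0$ and $1$. Both rules have positive weights and integrate polynomials of degree at most $k-1$ exactly (Davis and Rabinowitz, 1984). We regard them as probability measures.

For $t\in(0,1]$, put
$$d_t(u)=t+2(1-t)(1-u),\qquad f_t(u)=\frac{u}{d_t(u)},\qquad J_k(t)=\int f_t\,d\nu_k,$$
and define
$$\theta_k=\frac12\max_{0<t\le1}\Big(\frac1{J_k(t)}-t\Big).\tag{1}$$

**Lemma 1.** *The maximum in (1) is attained at some $t_k\in(0,1)$, and the following hold.*

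*(a) There is a polynomial $q$ of degree at most $k-1$ with $q\ge f_{t_k}$ on $[0,1]$ and $\int_0^1q=1/(t_k+2\theta_k)$.*

*(b) There is a function $a:[0,1]\to[1/2,A]$, with $A$ an absolute constant, such that for $U\sim\nu_k$,*
$$\mathbf E[a(U)U]=1,\qquad \mathbf E[a(U)^2U]-1=2\mathbf E[a(U)^2U(1-U)]=2\theta_k.$$

*(c) The sequence $\theta_k$ increases strictly to a limit $\theta_\infty$, given by (1) with Lebesgue measure in place of $\nu_k$. Moreover $\theta_3=9-6\sqrt2$ and $\theta_4=(7-2\sqrt6)/4$.*

Numerically, $\theta_3\approx0.5147$, $\theta_4\approx0.5253$ and $\theta_\infty\approx0.5296$. Part (a) drives the algorithm, and part (b) drives the lower bound. The proof is in Appendix A.

## 3 Problem Setting

In each round, the learner plays a set $S$ with $|S|\le k$ and observes a fresh winner drawn from $\Pr(\cdot|S)$. It does not know the scores, the blocks or the joint law. Item $i$ is *$\epsilon$-optimal* if $\mu_i>\mu^*-\epsilon$.

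We consider all $(r,\tilde\eta,\eta)$-Block-Rank instances with at least $m$ competitive blocks. An algorithm is *$(\epsilon,\delta)$-PAC* if, on each of them, it stops almost surely and returns an $\epsilon$-optimal item with probability at least $1-\delta$. Let $N_k$ be the infimum, over such algorithms, of the worst-case expected number of plays. We set $N_k=\infty$ if no such algorithm exists.

Throughout, $3\le m\le r\le n/2$, $k\ge3$, $\epsilon\le1/2$ and $\delta\le1/8$. We write
$$\beta^*=\min\{m\epsilon^2,\ \epsilon\log(1/\epsilon)\}.$$

## 4 Impossibility Result: Cross-Block Dependence

**Theorem 2.** *There are absolute constants $C,\epsilon_0$ such that $N_k=\infty$ whenever $\epsilon\le\epsilon_0$ and $\tilde\eta\ge C\beta^*$. This holds even if $\eta=0$ and the learner is given the exact law of the ranking of all items.*

*Proof sketch.* We give item 1 an advantage of $\epsilon$ while keeping the ranking law symmetric in items 1 and 2. One construction slightly warps all other utilities around the realized value of $X_1$, which costs $O(\epsilon^2)$ information per block. Another uses a latent state that is nontrivial with probability $O(\epsilon)$, which costs $O(\epsilon\log(1/\epsilon))$ in total. The full proof is in Appendix B.

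## 5 $(r,\tilde\eta,\eta)$-Block-Rank Choice Model: The Sharp Threshold

### 5.1 Algorithm: Sample Complexity Bound

**Main ideas.** (1) We keep a *list* of constant length $\ell$ from each block, with repetitions allowed. For $i\notin L$, let $U_i(L)$ be the random fraction of entries of $L$ that $i$ beats. For $d\le k-1$,
$$\mathbf E\,U_i(L)^d=\ell^{-d}\sum_{j_1,\dots,j_d\in L}\Pr(i\,|\,\{i,j_1,\dots,j_d\}).\tag{2}$$
So we can estimate $\mathbf E\,q(U_i(L))$ for the polynomial $q$ of Lemma 1. A small value certifies that some entry of $L$ is nearly as good as $i$.

(2) We compare the surviving items through duels against many reference blocks. An item cannot depend strongly on all of these at once.

The algorithm uses the identity
$$\Pr(i\succ j\succ l)=\Pr(j|\{j,l\})-\Pr(j|\{i,j,l\}),\tag{3}$$
which is also used by Cherapanamjeri et al. (2025). The constants $\tau,c_1,\ell$ and all accuracies are fixed in Appendix C.1.

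**Algorithm 1 (Shortlist-PB).**

0. Estimate $\Pr(i|S)$ to a small constant accuracy for all $|S|\le k$.
1. Write $i\to j$ if $i=j$ or the estimate of $\Pr(i\succ j)$ is at least $2\tau$. Let $\mathcal G$ be the set of items that reach every item in at most two steps.
2. Call a triple *free* if all six of its orders have estimated probability at least $c_1/2$. Find a partition of $\mathcal G$ into at least three parts such that all triples meeting three parts are free, and no triple meeting exactly two parts is free. If there is no such partition, return any item.
3. In each part $\mathcal C$, choose a list $L\in\mathcal C^\ell$ that minimizes the estimate of $\max_{i\in\mathcal C\setminus L}\mathbf E\,q(U_i(L))$, with $\max\emptyset=-\infty$. Discard the items outside $L$.
4. Divide the parts as evenly as possible into three groups, and pick one reference item from each part. To *pull* an item against a group is to duel it with a uniformly random reference from that group.
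5. Run Median Elimination on the surviving items of groups 1 and 2, pulling against group 3. Run it again on the winner together with the surviving items of group 3, pulling against the remaining group. Return the result.

**Theorem 3.** *Fix $k\ge3$ and $0<\theta<\theta_k$. There is $c=c(k,\theta)>0$ such that the following hold whenever $\tilde\eta\le c\beta^*$ and $\eta\le c$.*

*(a) If $\eta\le\theta\epsilon^2$, Algorithm 1 is $(\epsilon,\delta)$-PAC with sample complexity*
$$O_{k,\theta}\big(n^k\log(n/\delta)+r\epsilon^{-2}\log(1/\delta)\big).$$

*(b) With no further condition on $\eta$, Algorithm 1 run with $k=3$ and without Step 3 is $(\epsilon,\delta)$-PAC with sample complexity $O(n^3\log(n/\delta)+n\epsilon^{-2}\log(1/\delta))$.*

**Remark 1.** For $k=3$, the pre-processing cost matches that of Ghoshal and Saha. The algorithm needs neither $r$ nor $m$. The proof applies to any known common marginal with mean zero, unit variance and a bounded, continuous, positive density, such as the standardized Gumbel law. The constants then depend on the marginal.

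*Proof sketch.* Steps 1 and 2 recover the blocks among the items that matter. The next two lemmas show that Step 3 retains a near-best item.

**Lemma 4 (Short lists exist).** *Let $\succ$ be any random strict order on a finite set $\mathcal C$, and let $q$ be $\Lambda$-Lipschitz on $[0,1]$. For every $\ell\geq1$ there is $L\in\mathcal C^\ell$ such that*
$$\mathbf E\,q(U_i(L))\le\int_0^1q+\Lambda\sqrt{\pi/(2\ell)}\qquad\text{for all }i\in\mathcal C\setminus L.$$

**Lemma 5 (Poor lists are exposed).** *Suppose that $i$ and all entries of $L$ lie in one block, and that $\mu_j\le\mu_i-\Delta$ for all $j\in L$, where $\Delta>0$. Then for every $t\in(0,1]$,*
$$\mathbf E\,f_t(U_i(L))\ge\frac1{t+2\eta/\Delta^2}.$$

The last lemma controls the bias of the pulls in Step 5.

**Lemma 6 (Averaging over references).** *Let $Y_0,\dots,Y_s$ be real random variables with distribution functions $F_0,\dots,F_s$. Suppose that the mutual information across every bipartition is at most $\beta\in(0,\beta_0]$, where $\beta_0$ is a small absolute constant. Then*
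$$\Big|\frac1s\sum_{j=1}^s\big(\Pr(Y_j\le Y_0)-\mathbf EF_j(Y_0)\big)\Big|\le C\Big(\sqrt{\frac\beta s}+\frac\beta{\log(1/\beta)}\Big).$$

Pinsker's inequality alone would give only $\sqrt\beta$ here. Complete proofs are in Appendix C.

### 5.2 Lower Bound

**Theorem 7.** *Fix $k\ge3$ and $\theta>\theta_k$. If $\epsilon\le\epsilon_0(k,\theta)$ and $\eta\ge\theta\epsilon^2$, then for every $\tilde\eta\ge0$,*
$$N_k\ge c\,n\epsilon^{-2}\log(1/\delta),$$
*where $c>0$ is absolute. The hard instances have mutually independent blocks.*

*Proof sketch.* We hide the best item in a large block. In each round we draw $U\sim\nu_k$, and each other member of the block independently falls below the best item with probability $U$. Among $s\le k$ members, the best item then wins with probability $\mathbf EU^{s-1}=1/s$, just as any other member does. For $k=3$ it wins $1/2$ of its duels and $1/3$ of its triples, although it would win $5/18$ of its quadruples. Lemma 1(b) specifies how far the other members should fall. The full proof is in Appendix D.

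**Remark 2.** For any $\theta\ge\theta_\infty$ we may take $k=n$, so at small enough $\epsilon$ no subset size restores the rate $r/\epsilon^2$. A gap assumption does not restore it either: the bound $\Omega(n/\epsilon^2)$ holds under the promise $\mathrm{gap}\ge\epsilon$ (Appendix D.2).

## 6 The Three Regimes of the Noisy Block-Rank Model

**Theorem 8.** *Fix $k\ge3$ and $\theta>0$, and let $\epsilon\le\epsilon_0(k,\theta)$. With constants depending only on $k$ and $\theta$, and up to an additive $O(n^k\log(n/\delta))$ in the upper bounds, $N_k$ is as follows.*

| Across blocks | Inside blocks | $N_k$ |
|---|---|---|
| $\tilde\eta\le c\beta^*$ | $\eta\le\theta\epsilon^2$ with $\theta<\theta_k$ | $\Theta(r\epsilon^{-2}\log(1/\delta))$ |
| $\tilde\eta\le c\beta^*$ | $\theta\epsilon^2\le\eta\le c$ with $\theta>\theta_k$ | $\Theta(n\epsilon^{-2}\log(1/\delta))$ |
| $\tilde\eta\ge C\beta^*$ | any $\eta$ | $\infty$ |

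*Proof.* Combine Theorems 2, 3 and 7. The lower bound in the first row is that of Ghoshal and Saha, which we verify for Gaussian marginals in Appendix D.2. ∎

**Corollary 9.** *Fix $k\ge3$ and $\theta\in(\theta_k,\theta_{k+1})$. Let $r=m=3$, $\tilde\eta=0$ and $\eta=\theta\epsilon^2$. For every $n$ and all sufficiently small $\epsilon$,*
$$N_k=\Omega\big(n\epsilon^{-2}\log(1/\delta)\big),\qquad N_{k+1}=O_{k,\theta}\big(\epsilon^{-2}\log(1/\delta)\big).$$

## 7 Conclusion and Future Work

The two kinds of noise have different effects. Noise inside blocks removes the whole speed-up at an exact multiple of $\epsilon^2$, but leaves the problem solvable. Dependence across blocks eventually makes the problem unsolvable, although more of it can be tolerated when more blocks are competitive.

**Future Works.** We have not treated the critical value $\theta=\theta_k$, or found the thresholds when fewer than three blocks are competitive. The cross-block threshold is determined only up to a constant factor. We have also not optimized the $\epsilon$-independent pre-processing cost or the running time.

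## References

- M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, K. Wang (2025a). Six candidates suffice to win a voter majority. STOC; arXiv:2411.03390.
- M. Charikar, P. Ramakrishnan, K. Wang (2025b). Approximately dominating sets in elections. arXiv:2504.20372.
- Y. Cheng, Z. Jiang, K. Munagala, K. Wang (2020). Group fairness in committee selection. *ACM Trans. Econ. Comput.*
- Y. Cherapanamjeri, C. Daskalakis, G. Farina, S. Mohammadpour (2025). Learning correlated reward models: statistical barriers and opportunities. arXiv:2510.15839.
- P. Davis, P. Rabinowitz (1984). *Methods of Numerical Integration*, 2nd ed.
- E. Even-Dar, S. Mannor, Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- P. Fishburn (1984). Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*
- S. Ghoshal, A. Saha (2022). Exploiting correlation to achieve faster learning rates in low-rank preference bandits. arXiv:2202.11795.
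- Y. Guan (2026). Bandits with probing: optimal coverage and the role of feedback. arXiv:2609.15248.
- A. Harrow, A. Montanaro (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM*.
- J. Hoffmann-Jørgensen (1974). Sums of independent Banach space valued random variables. *Studia Math.*
- S. Karlin, W. Studden (1966). *Tchebycheff Systems*.
- E. Kaufmann, O. Cappé, A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- E. M. Saad, G. Blanchard, N. Verzelen (2023). Covariance adaptive best arm identification. arXiv:2306.02630.
- A. Saha, A. Gopalan (2020). Best-item learning in random utility models with subset choices. arXiv:2002.07994.

---

# Supplementary Material

## A Proof of Lemma 1

**A polynomial majorant.** Let $\omega$ be a polynomial with a simple zero at each endpoint node of $\nu_k$, a double zero at each interior node, and no other zeros. It has degree $k$. Choose its sign so that $\omega\ge0$ on $[0,1]$. Then $\omega<0$ on $(1,\infty)$.

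For $t\in(0,1)$, the linear function $d_t$ vanishes at a point $z>1$. Set $\kappa=-z/\omega(z)>0$ and
$$q_t(u)=\frac{u+\kappa\,\omega(u)}{d_t(u)}.$$
The numerator vanishes at $z$, so $q_t$ is a polynomial of degree $k-1$. It satisfies $q_t\ge f_t$ on $[0,1]$, with equality at the nodes. Hence
$$J_k(t)=\int_0^1q_t\ge\int_0^1f_t.\tag{4}$$
The rule $\nu_{k+1}$ integrates both $q_t$ and $\omega$ exactly, and $\int_0^1\omega>0$. Therefore
$$J_{k+1}(t)=J_k(t)-\kappa\int\frac{\omega}{d_t}\,d\nu_{k+1}<J_k(t).\tag{5}$$

**The maximizer.** Let $g(t)=1/J_k(t)-t$ and $a_t=1/(J_k(t)d_t)$. For $U\sim\nu_k$, put
$$V_1=\mathbf E[a_t(U)^2U]-1,\qquad V_2=2\mathbf E[a_t(U)^2U(1-U)].$$
Direct calculation, using $\partial_td_t(u)=1-2(1-u)$, gives
$$\mathbf E[a_t(U)U]=1,\qquad g(t)=tV_1+(1-t)V_2,\qquad g'(t)=V_1-V_2.$$
At $t=1$ we have $a_t=2$, $V_1=1$ and $V_2=4/3$. So $g(1)=1$ and $g'(1)<0$. As $t\to0$ we have $\int_0^1f_t\to\infty$. By (4), $g<1$ on an interval $(0,t_{\min})$ that does not depend on $k$.

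Thus $g$ has a maximizer $t_k\in[t_{\min},1)$, at which $V_1=V_2=2\theta_k$. Part (a) follows with $q=q_{t_k}$.

For (b), take $a=a_{t_k}$. Since $t\le d_t\le2$, we have $J_k(t_k)\ge1/4$. Since $g(t_k)\ge1$, we have $J_k(t_k)\le1$. Hence $1/2\le a\le4/t_{\min}$.

**Part (c).** Strict monotonicity follows from (5) at $t=t_k$. The moments of $\nu_k$ converge to those of Lebesgue measure, so $J_k(t)\to\int_0^1f_t$. Together with (4), this identifies the limit.

The rule $\nu_3$ has weights $3/4,1/4$ at $1/3,1$. This gives $g(t)=3t(2-t)/(2+t)$, whose maximum is $18-12\sqrt2$, at $t=2\sqrt2-2$.

The rule $\nu_4$ has weights $1/6,2/3,1/6$ at $0,1/2,1$. This gives $g(t)=6t/(1+2t)-t$, whose maximum is $7/2-\sqrt6$, at $t=(\sqrt6-1)/2$. ∎

## B Proof of Theorem 2

We construct utilities $X_1\sim\mathcal N(\epsilon,1)$ and $X_2,\dots,X_m\sim\mathcal N(0,1)$ whose ranking law is invariant under exchanging labels 1 and 2. Put these items in separate blocks, and add $n-m$ exact copies of item $m$ to its block. Since $m\ge3$, the invariance is preserved.

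This instance and its relabelled version have the same ranking law, but their unique $\epsilon$-optimal items differ. So no algorithm succeeds on both with probability above $1/2$. It remains to give one construction for each term of $\beta^*$.

### B.1 Mutual information $O(m\epsilon^2)$

Draw $X_1\sim\mathcal N(\epsilon,1)$. Put $u=\Phi(X_1)$ and $u'=\Phi(X_1-\epsilon)$, so that $u'<u$ and $u'$ is uniform on $[0,1]$.

Let $G_0$ be the piecewise linear function through $(0,0)$, $(u,u')$ and $(1,1)$. We have $u-u'\le\epsilon\phi(X_1)e^{|X_1|}$, and the Mills ratio bound gives $\phi(X_1)\le C(1+|X_1|)u(1-u)$. Hence
$$\|G_0'-1\|_\infty\le\frac{u-u'}{u(1-u)}\le C\epsilon e^{2|X_1|}.\tag{6}$$
Define
$$K(v)=\frac{\mathbf EG_0(v)-v}{\mathbf E(u-v)^2},\qquad G(v)=G_0(v)-(u-v)^2K(v).$$
By (6), the numerator of $K$ is $C\epsilon$-Lipschitz, and it vanishes at $0$ and $1$. The denominator is $2$-Lipschitz and at least $\mathrm{Var}(u)\ge c$. So $|K|,|K'|\le C\epsilon$ almost everywhere, and
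$$G(0)=0,\quad G(1)=1,\quad G(u)=u',\quad\mathbf EG(v)=v,\quad|G'(v)-G_0'(v)|\le C\epsilon|u-v|.$$

For $v>u$ we have $G_0'(v)\ge1$. For $v<u$ we have $G_0'(v)=u'/u\ge cu\ge c|u-v|$, because $\inf_x\Phi(x-1)/\Phi(x)^2>0$. So for small $\epsilon$, $G$ is a continuous, strictly increasing distribution function on $[0,1]$.

Given $X_1$, draw $V_2,\dots,V_m$ independently from $G$, and set $X_j=\Phi^{-1}(V_j)$. Since $\mathbf EG(v)=v$, each $X_j$ is standard normal. The variables $G(u),G(V_2),\dots,G(V_m)$ are independent and uniform, and they are in the same order as $X_1,\dots,X_m$. So the ranking is uniformly distributed.

The relative entropy between the joint law and the product of its marginals is
$$(m-1)\,\mathbf E\int_0^1G'\log G'\le(m-1)\,\mathbf E\int_0^1(G'-1)^2\le Cm\epsilon^2,$$
by (6). This bounds the mutual information between any two disjoint sets of coordinates.

### B.2 Mutual information $O(\epsilon\log(1/\epsilon))$

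Let $\phi_\epsilon=\phi(\cdot-\epsilon)$, $\phi_{\min}=\min(\phi,\phi_\epsilon)$ and $p=1-\int\phi_{\min}\le\epsilon$. The densities $e_+=(\phi_\epsilon-\phi_{\min})/p$ and $e_-=(\phi-\phi_{\min})/p$ are supported to the right and to the left of $\epsilon/2$, respectively. Let $u_l$ be the uniform density on $[l,l+1]$.

Draw one of five latent states. Given the state, draw the coordinates independently. Four of the states have probability $p$ each:

| $X_1$ | $X_2$ | $X_3,\dots,X_m$ | Resulting order |
|---|---|---|---|
| $e_+$ | $u_{-1}$ | $u_{-2}$ | $1\succ2\succ$ rest |
| $u_{-1}$ | $u_0$ | $u_{-2}$ | $2\succ1\succ$ rest |
| $u_1$ | $e_-$ | $u_2$ | rest $\succ1\succ2$ |
| $u_0$ | $u_1$ | $u_2$ | rest $\succ2\succ1$ |

In the fifth state, $X_1$ and $X_2$ both have density $(\phi_{\min}-p\mathbf 1_{[-1,2]})/(1-4p)$. The other coordinates have density $(\phi-2pu_{-2}-2pu_2)/(1-4p)$. Both functions are nonnegative for small $\epsilon$.

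Summing over the states gives the required marginals, and the ranking law is symmetric in items 1 and 2. By conditional independence, the mutual information between disjoint sets of coordinates is at most the entropy of the state. This entropy is $O(\epsilon\log(1/\epsilon))$. ∎

## C Proofs for Section 5.1

### C.1 Proof of Theorem 3

Constants in this proof may depend on $k$ and $\theta$. By Hoeffding's inequality, $O(n^k\log(n/\delta))$ plays make all estimates in Step 0 accurate to any prescribed constant, except with probability $\delta/(2n)$. We assume that this event holds.

Let $H$ be the distribution function of the difference of two independent noises. Two or three noises from distinct blocks have relative entropy at most $2\tilde\eta$ from their product law. By Pinsker's inequality, their total variation distance from it is at most $\sqrt{\tilde\eta}\le\sqrt c$.

**Step 1 keeps all competitive items.** Take $\tau=H(-1)/4$, and make both $\sqrt c$ and the estimation error at most $\tau$. If $i$ is competitive and $j$ lies in another block, then $\Pr(i\succ j)\ge3\tau$, so $i\to j$. Item $i$ reaches the members of its own block through a competitive item of another block. So $\mathcal G$ contains all competitive items.

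Conversely, suppose that $i\to j$ and $i\ne j$. Then $\Pr(i\succ j)\ge\tau$. Since $\mathbf E(\zeta_i-\zeta_j)^2\le4$, Chebyshev's inequality gives $\mu_j-\mu_i\le2/\sqrt\tau$. Hence all scores in $\mathcal G$ lie in $[\mu^*-R,\mu^*]$, where $R=4/\sqrt\tau$.

**Step 2 recovers the blocks of $\mathcal G$.** Let $c_1>0$ be the least probability of an order of three independent utilities whose scores lie in an interval of length $R$. When $c$ and the estimation error are small, (3) shows that every triple of $\mathcal G$ meeting three blocks is free.

Now let $i,i'$ share a block, with $\mu_i\ge\mu_{i'}$, and let $j$ lie in another block. For any $x>0$, the event $i'\succ j\succ i$ implies that $\zeta_{i'}-\zeta_i>x$ or $0\le X_j-X_i\le x$. So it has probability at most
$$2\eta/x^2+x\|H'\|_\infty+\sqrt{\tilde\eta}.$$
Choosing first $x$ and then $c$ small makes this at most $c_1/4$, and the triple is not free. The true partition therefore passes the test in Step 2.

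No other partition passes. Suppose that $\mathcal P$ and $\mathcal P'$ both pass, and that $i,i'$ are together in $\mathcal P'$ but apart in $\mathcal P$. Every $j$ in a third part of $\mathcal P$ forms a free triple with them, so it lies in their $\mathcal P'$-part. Fix one such $j$, and repeat the argument with the pairs $(i,j)$ and $(i',j)$. It follows that $\mathcal P'$ has only one part, a contradiction.

**Step 3 keeps a near-best item.** Choose $\gamma\in(0,1/2]$ such that $\theta'=\theta/(1-\gamma)^2<\theta_k$. Set
$$\Delta=(1-\gamma)\epsilon,\qquad\alpha=\frac1{t_k+2\theta'}-\frac1{t_k+2\theta_k}>0.$$
Choose $\ell$ so that the error term in Lemma 4 is at most $\alpha/4$. By (2), a constant accuracy in Step 0 gives every $\mathbf E\,q(U_i(L))$ to within $\alpha/4$. The chosen list therefore satisfies
$$\mathbf E\,q(U_i(L))\le\int_0^1q+\frac{3\alpha}4\qquad\text{for all }i\in\mathcal C\setminus L.$$
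Consider the part containing a best item $i^*$. If every entry of its list had score at most $\mu^*-\Delta$, Lemmas 1(a) and 5 would give
$$\mathbf E\,q(U_{i^*}(L))\ge\frac1{t_k+2\theta'}=\int_0^1q+\alpha,$$
a contradiction. So at most $\ell r$ items survive, and one of them has score above $\mu^*-\Delta$. In part (b), all of $\mathcal G$ survives, and we take $\gamma=1/2$.

**Steps 4 and 5 lose at most $\gamma\epsilon$.** Each group has $s\ge\lfloor m/3\rfloor\ge m/5$ references. Summing over them, put $\psi(x)=s^{-1}\sum_jH(x-\mu_j)$. On the range of scores in $\mathcal G$, we have $\psi'\ge\lambda:=\min_{|x|\le R}H'(x)>0$.

A pulled item $i$ and the references all lie in distinct blocks. They tie with probability zero, because finite mutual information implies absolute continuity with respect to the product law.

Apply Lemma 6 with $\beta=c\beta^*$. Since $\beta\le\sqrt\epsilon$, we have $\log(1/\beta)\ge\frac12\log(1/\epsilon)$. So the probability that $i$ wins a pull differs from $\psi(\mu_i)$ by at most
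$$C(\sqrt{5c}+2c)\epsilon\le\lambda\gamma\epsilon/8,$$
provided that $c$ is small.

Given $K$ arms with rewards in $[0,1]$, Median Elimination finds an arm within $x$ of the best mean with probability $1-\delta'$, using $O(Kx^{-2}\log(1/\delta'))$ pulls (Even-Dar et al., 2006). We take $x=\lambda\gamma\epsilon/4$ and $\delta'=\delta/4$. Each run then loses at most $\gamma\epsilon/2$ in score. So the output has score above $\mu^*-\Delta-\gamma\epsilon=\mu^*-\epsilon$, and the total failure probability is at most $\delta$.

Finally, if Step 0 fails, at most $n$ items survive. This event adds at most $\delta/2$ to the expected number of survivors. Both sample complexity bounds follow. ∎

### C.2 Proof of Lemma 4

For a distribution $p$ on $\mathcal C$, define
$$u_i=p(\{j:i\succ j\}),\qquad g_i(p)=\mathbf E\int_0^1q(u_i+xp_i)\,dx.$$
For each order, the intervals $[u_i,u_i+p_i]$ tile $[0,1]$. Hence $\sum_ip_ig_i(p)=\int_0^1q$.

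The map $g$ is continuous. Kakutani's theorem, applied to $p\mapsto\arg\max_{p'}\langle p',g(p)\rangle$, gives a distribution $p$ with $g_i(p)\le\int_0^1q$ for all $i$.

Draw the entries of $L$ independently from $p$. For a given order, let $\kappa$ be the largest discrepancy between $p$ and the empirical law of $L$ on a lower interval of that order. The DKW inequality (Massart, 1990) gives $\Pr_L(\kappa>x)\le2e^{-2\ell x^2}$. So $\mathbf E_L\kappa\le\sqrt{\pi/(2\ell)}$ for every order, and we can fix a list $L$ with $\mathbf E_\succ\kappa\le\sqrt{\pi/(2\ell)}$.

If $i\notin L$, the sets $\{j:j\prec i\}$ and $\{j:j\preceq i\}$ both have empirical mass $U_i(L)$. So every point of $[u_i,u_i+p_i]$ is within $\kappa$ of $U_i(L)$. It follows that $\mathbf E\,q(U_i(L))\le g_i(p)+\Lambda\,\mathbf E_\succ\kappa$. ∎

### C.3 Proof of Lemma 5

Put $Y_j=1-(\zeta_j-\zeta_i)/\Delta$ and $U=U_i(L)$. Let $M$ and $V$ be the averages of $Y_j$ and $Y_j^2$ over the entries of $L$. Then $2(V-M^2)$ is the average of $(Y_j-Y_l)^2$ over all pairs of entries. Condition (ii) gives
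$$\mathbf EM=1,\qquad\mathbf EV\le1+2\eta/\Delta^2,\qquad2\mathbf E(V-M^2)\le2\eta/\Delta^2.$$
So the nonnegative variable $K=tV+2(1-t)(V-M^2)$ satisfies $\mathbf EK\le t+2\eta/\Delta^2$.

If $j\succ i$, then $\zeta_j-\zeta_i\ge\Delta$, so $Y_j\le0$. Thus at most a fraction $U$ of the $Y_j$ are positive. When $M>0$, Cauchy–Schwarz gives $M^2\le UV$. In that case $K\ge Vd_t(U)$, and hence $Kf_t(U)\ge UV\ge M^2$.

So $M\le\sqrt{Kf_t(U)}$ always holds. Taking expectations and applying Cauchy–Schwarz again gives $1\le\mathbf EK\cdot\mathbf Ef_t(U)$. ∎

### C.4 Proof of Lemma 6

Let $D(x)=s^{-1}\sum_{j=1}^s(\mathbf 1\{Y_j\le x\}-F_j(x))$. We must bound $|\mathbf ED(Y_0)|$. All norms below are supremum norms.

**Choosing a cut.** For signs $\sigma_1,\dots,\sigma_s$, put
$$D_\pm(x)=\frac2s\sum_{j:\sigma_j=\pm1}(\mathbf 1\{Y_j\le x\}-F_j(x)),\qquad W=\|D_+-D_-\|.$$
Then $D=(D_++D_-)/2$.

Take the signs independent and uniform. For fixed $y$, the quantity $\Lambda(y)=\sup_x|\sum_j\sigma_j\mathbf 1\{y_j\le x\}|$ is at most the maximal absolute value of an $s$-step simple random walk. Hence $\Pr(\Lambda>z)\le2e^{-z^2/(2s)}$, and $\mathbf Ee^{\Lambda^2/(4s)}\le3$.

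For an independent copy $Y'$ of $Y$, we have $sW/4\le(\Lambda(Y)+\mathbf E_{Y'}\Lambda(Y'))/2$. Jensen's inequality gives $\mathbf Ee^{sW^2/64}\le3$. Fix signs for which this holds with the expectation over $Y$ alone. Then for $p\in(0,1)$,
$$\Pr(W>w(p))\le p/2,\qquad\text{where }w(p)=8\sqrt{\log(6/p)/s}.\tag{7}$$

**Choosing a centre.** Let $p_0=(2e)^{-4}$ and $p_1=p_0^{3/2}$, and assume $\sqrt{\beta_0}\le p_1/4$. By data processing, $I(D_+;D_-)\le\beta$. By Pinsker's inequality and (7), independent copies of $D_+$ and $D_-$ differ by more than $w(p_1/2)$ with probability at most $p_1/2$. So some fixed realization $D_0$ of $D_-$ satisfies
$$\Pr(\|D_+-D_0\|>w(p_1/2))\le p_1/2.$$
Let $Z_\pm=\|D_\pm-D_0\|$ and $Z=\max(Z_+,Z_-)\le4$. Since $|Z_+-Z_-|\le W$, we have $\Pr(Z>x_0)\le p_1$ for $x_0=2w(p_1/2)$.

**Improving the tail.** Suppose that $\Pr(Z>x)\le p\le p_0$, and that $p'=p^{3/2}$ satisfies $p'\log(1/p')>12\beta$. We claim that
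$$\Pr(Z>x+w(p'))\le p'.\tag{8}$$
Let $a=\Pr(Z_+>x,\ Z_->x)$. Under the product of the two marginals, this event has probability $b\le p^2$. If $a\ge p'/2$, then
$$\beta\ge\mathrm{kl}(a,b)\ge a\log\frac a{eb}\ge\frac{p'}2\log\frac1{2e\sqrt p}\ge\frac{p'}{12}\log\frac1{p'},$$
a contradiction. So $a<p'/2$, and (7) gives (8).

For small $\beta_0$, there is $\rho\le p_0$ with $\rho\log(1/\rho)=13\beta$, and it satisfies $\rho\le C\beta/\log(1/\beta)$. Choose $\rho_0\in(p_1,p_0]$ and $N\geq0$ so that the recursion $\rho_{l+1}=\rho_l^{3/2}$ reaches $\rho_N=\rho$. Put $x_{l+1}=x_l+w(\rho_{l+1})$.

By (8), $\Pr(Z>x_l)\le\rho_l\le p_0^{(3/2)^l}$ for $l\le N$. Also $x_l^2\le C(3/2)^l/s$. Therefore
$$\Pr(Z>x_N)\le\rho,\qquad\mathbf E[Z^2;Z\le x_N]\le x_0^2+\sum_{l<N}x_{l+1}^2\rho_l\le\frac Cs.\tag{9}$$

**Decoupling $Y_0$.** Let $P$ be the joint law, and let $Q$ be the product of the laws of $Y_0$ and $(Y_1,\dots,Y_s)$. Put $f=D(Y_0)-D_0(Y_0)$, so that $|f|\le Z$.

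We have $\mathbf E_QD(Y_0)=0$. Moreover, each of $D_0(Y_0)$ and $Z$ has the same law under $P$ and $Q$. So $\mathbf E_PD(Y_0)=\mathbf E_Pf-\mathbf E_Qf$, and the event $Z>x_N$ contributes at most $8\rho$ to this difference.

By Cauchy–Schwarz, (9), and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)\le\beta$, the complementary event contributes at most
$$\sqrt\beta\,\Big(\int_{Z\le x_N}Z^2\big(\sqrt{dP}+\sqrt{dQ}\big)^2\Big)^{1/2}\le C\sqrt{\beta/s}.\qquad∎$$

## D Proofs for Section 5.2

### D.1 Proof of Theorem 7

Choose $\gamma\in(0,1/4]$ with $(1+2\gamma)^2\theta_k<\theta$, and put $h=(1+2\gamma)\epsilon$. We use one block $\mathcal B$ of $n'=n-m+1$ items, together with $m-1$ singleton blocks. The noise of each singleton is standard normal and independent of everything else.

**The instances.** Draw $Z\sim\mathcal N(0,1)$ and $U\sim\nu_k$ independently. Given these, draw independent variables $B_j\sim\mathrm{Bernoulli}(U)$ for $j\in\mathcal B$. With $a$ from Lemma 1(b), put
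$$\xi_j=1-a(U)B_j,\qquad W_j=Z+h\xi_j.$$
For $j\ne l$, that lemma gives
$$\mathbf E\xi_j=0,\qquad|\xi_j|\le A,\qquad\mathbf E\xi_j^2=\mathbf E(\xi_j-\xi_l)^2=2\theta_k.\tag{10}$$
Let $F(x)=\mathbf E\Phi(x-h\xi_j)$ and $T=\Phi^{-1}\circ F$. The map $T$ is strictly increasing, and $T(W_j)$ is exactly standard normal.

- *Instance $0$* has $\zeta_j=T(W_j)$ for all $j\in\mathcal B$. One singleton has score $\gamma\epsilon$, and all other scores are $0$.
- *Instance $i$*, for $i\in\mathcal B$, changes only item $i$. It sets $\zeta_i=Z$ and $\mu_i=(1+\gamma)\epsilon$.

In instance $i$ the gap is $\epsilon$, so $i$ is the only $\epsilon$-optimal item. All $m$ blocks are competitive in every instance.

**The instances belong to the model.** We claim that
$$|T(x)-x|\le Ch^2(1+|x|).\tag{11}$$
Since $\Phi(x-Ah)\le F(x)\le\Phi(x+Ah)$, we have $|T(x)-x|\le Ah$. This proves (11) for $|x|\ge1/h$.

For $|x|<1/h$, the density $\phi$ varies by a bounded factor on $[x-Ah,x+Ah]$. Taylor's theorem and $\mathbf E\xi_j=0$ give $|F(x)-\Phi(x)|\le Ch^2(1+|x|)\phi(x)$. The mean value theorem then gives (11).

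It follows that $\|T(W_j)-W_j\|_2\le C\epsilon^2$. By (10), in every instance any two noises in $\mathcal B$ are at $L^2$ distance at most $h\sqrt{2\theta_k}+C\epsilon^2$. For small $\epsilon$ this is at most $\epsilon\sqrt{2\theta}$, so condition (ii) holds. Condition (i) holds by independence.

**The information in one play.** Let $P_i^S$ be the law of the winner of $S$ in instance $i$. If $i\in\mathcal B\setminus S$, then $P_i^S=P_0^S$. For $i\in S\cap\mathcal B$ and $s=|S\cap\mathcal B|$, we show that
$$\mathrm{KL}(P_0^S\|P_i^S)\le C\epsilon^2/s.\tag{12}$$

First consider the *ideal* versions of instances $0$ and $i$, in which $T$ is replaced by the identity. Let $I$ be the winner within $S\cap\mathcal B$, and write its utility as $Z+M$. The pair $(I,M)$ is independent of $Z$ and of the singletons, and $|M-h|\le Ah$.

In ideal instance $0$, $I$ is uniform by symmetry. Also
$$\Pr(M\ne h)=\mathbf EU^s\le\mathbf EU^{s-1}=1/s,$$
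where the last equality uses $s\le k$.

In ideal instance $i$, we have $h(1-a(U))\le h/2<\mu_i<h$. So $I=i$ exactly when $B_j=1$ for the other $s-1$ items. This has probability $\mathbf EU^{s-1}=1/s$, and otherwise $M=h$. The other items are exchangeable, so $I$ is again uniform.

Let $R$ be the winner law obtained by giving a uniformly random member of $S\cap\mathcal B$ the utility $Z+h$ and comparing it with the singletons in $S$. Write $\|v\|_R^2=\sum_jv_j^2/R_j$. Recall that $\chi^2(\mathcal N(x,1)\|\mathcal N(h,1))=e^{(x-h)^2}-1$. Conditioning on $(I,M)$ and applying data processing, either ideal winner law $\bar P$ satisfies
$$\|\bar P-R\|_R^2=\chi^2(\bar P\|R)\le\mathbf E\big[e^{(M-h)^2}-1\big]\le C\epsilon^2/s.\tag{13}$$

Now restore $T$, keeping the same tie-breaking order. The winner can change only if some pairwise comparison involving a transformed utility changes. There are three cases.

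- A comparison between two transformed utilities never changes, since $T$ is strictly increasing.
- A comparison with a singleton changes with probability at most $\mathbf E|T(W_j)-W_j|=O(\epsilon^2)$.
- A comparison with item $i$ in instance $i$ has ideal margin at least $\gamma\epsilon$. By Chebyshev's inequality, it changes with probability $O(\epsilon^2/\gamma^2)$.

So the true and ideal winner laws differ by $O_{k,\theta}(\epsilon^2)$ in total variation. Each $R_j$ is bounded below by a positive constant depending only on $k$. For $\epsilon\le\epsilon_0(k,\theta)$, the true laws therefore satisfy (13) with $4C$ in place of $C$, and $P_i^S\ge R/2$ coordinatewise. Hence
$$\mathrm{KL}(P_0^S\|P_i^S)\le\chi^2(P_0^S\|P_i^S)\le2\|P_0^S-P_i^S\|_R^2,$$
and the triangle inequality gives (12). In particular, for every playable set $S$,
$$\sum_{i\in\mathcal B}\mathrm{KL}(P_0^S\|P_i^S)\le C\epsilon^2.\tag{14}$$

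**Change of measure.** Let $n_S$ be the number of times a PAC algorithm plays $S$, and let $\mathcal E_i$ be the event that it returns $i$. The laws $P_0^S$ and $P_i^S$ are mutually absolutely continuous, and the algorithm stops almost surely. Lemma 1 of Kaufmann et al. (2016) then states that
$$\sum_S\mathbf E_0[n_S]\,\mathrm{KL}(P_0^S\|P_i^S)\ge\mathrm{kl}\big(\Pr\nolimits_0(\mathcal E_i),\Pr\nolimits_i(\mathcal E_i)\big).$$
We have $\Pr_i(\mathcal E_i)\ge1-\delta$, while $\Pr_0(\mathcal E_i)\le1/2$ for all but at most one $i$. For these $i$, the right side is at least $\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta$. Summing over $i$ and using (14),
$$C\epsilon^2\sum_S\mathbf E_0[n_S]\ge\frac{n-m}6\log\frac1\delta\ge\frac n{12}\log\frac1\delta.\qquad∎$$

### D.2 Two Complements

**Instances with a gap (Remark 2).** Suppose that an algorithm is only required to work when $\mathrm{gap}\ge\epsilon$, and that it then uses at most $N$ plays in expectation. Stop it after $4N$ plays. By Markov's inequality, it returns $i$ in instance $i$ with probability at least $1/2$.

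Average over $i\in\mathcal B$, and apply Pinsker's inequality, Jensen's inequality and (14). This gives
$$\frac12\le\frac1{n'}+\sqrt{\frac{2CN\epsilon^2}{n'}}.$$
Since $n'\ge4$ and $n'\geq n/2$, we obtain $N=\Omega(n/\epsilon^2)$.

**The first row of Theorem 8.** Take $r-1$ singletons and one block of exact copies, with independent blocks and all scores $0$. Each of $r-1$ alternatives raises the score of one singleton to $\epsilon$.

In the base instance, all win probabilities are at least $1/k^2$. An alternative changes them by at most $\epsilon$, and only on sets containing the raised item. So for small $\epsilon$, (14) holds with a constant depending on $k$. The same change of measure gives $N_k=\Omega_k((r-2)\epsilon^{-2}\log(1/\delta))$, and $r-2\ge r/3$. ∎
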